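\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\begin{document}
\title{Instance-Optimal Tensor Completion from $O(n)$ Noisy Entries\\ via Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank models are widely used to fill in partially observed arrays. We study a tensor of order $k\ge2$ and side $n$, of which about $dn$ random entries are observed through noise, with $d$ constant. Existing guarantees in this regime determine the best possible error at most up to a constant factor, even for matrices. We determine it exactly, as $n\to\infty$, for every bounded and well-conditioned tensor, provided that $d\ge C(1+\sigma^2)$, where $\sigma$ is the noise level. We also show that a version of Belief Propagation (BP) attains it in polynomial time on a broad subclass, which includes all such matrices and all well-conditioned decompositions whose factors have means bounded away from zero. The guarantee holds for each tensor separately and involves no prior: BP matches the best estimator that knows the tensor up to a relabelling of its indices.
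\end{abstract}

\section{Introduction}

Ratings indexed by user, item and context form a large array in which each user contributes only a few noisy entries. The usual remedy is to assume that the array has low rank, so that every index is described by a short hidden vector, its \emph{label}. An $n\times\cdots\times n$ tensor then has $O(n)$ parameters, and one hopes to estimate it from $O(n)$ entries.

With so few entries the error does not vanish as $n$ grows. A bound that holds up to a constant factor therefore cannot tell whether an algorithm makes full use of the data. For order three and higher there is also a computational obstacle, because some rank-one tensors appear to require far more than $n$ entries in polynomial time.

We ask what the smallest achievable error is, and whether an efficient algorithm achieves it. For crowdsourcing with binary labels, Ok, Oh, Shin and Yi \cite{OOSY} answered the analogous question. They compared BP with an oracle that knows the true labels on the boundary of a local tree. Since workers are biased toward the truth, a majority vote already predicts each label well, and this makes the oracle's advantage decay with the depth of the tree. We carry this idea over to low-rank completion. Under a bias condition, which is automatic for well-conditioned matrices, we prove the following.
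\begin{quote}
\centering\em BP does as well as any estimator that knows the tensor up to relabelling.
\end{quote}

\noindent{\bf Contribution.}
We give a polynomial-time estimator whose mean squared error is asymptotically optimal on every tensor of a natural class, once the number of observations per index exceeds a constant. It is therefore minimax with the sharp constant, and Bayes optimal for all exchangeable priors on the class at once. The required number of observations stays bounded as the noise tends to zero. We also identify the optimal error for all well-conditioned tensors, including those believed to be computationally hard. To our knowledge, both results are new even for matrices.

The main difficulty is that labels are arbitrary vectors. In \cite{OOSY}, every further observation shrinks the Bhattacharyya coefficient between the two labels by a fixed factor. Here two labels can be arbitrarily close, and there is no such factor. We replace the majority vote by least squares and compare two posterior samples along a path. Their closeness makes the squared influence of the end of the path decay by a factor $O((1+\sigma^2)/d^2)$ per step, which outweighs the growth in the number of paths.

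\medskip
\noindent{\bf Related work.}
For matrices, Keshavan, Montanari and Oh \cite{KMO} obtained small error from $O(n)$ entries, and minimax rates under noise are known up to constant or logarithmic factors \cite{NW,CZ}. At constant $d$, Bordenave, Coste and Nadakuditi \cite{BCN} found the exact behavior of certain spectral estimators. Message passing has been studied in \cite{GM,OK}, with its error under noise evaluated numerically. Exact Bayes risks are known for dense observations and a known prior \cite{LM}.

For tensors, $O(n)$ entries suffice without computational constraints \cite{GPY}. General efficient methods use about $n^{k/2}$ entries, and there is evidence that this is necessary \cite{BM}. The method of \cite{BCA} for nonnegative tensors relies on integer programming. The closest efficient result is due to Yu and Xi \cite{YX}. They collapse the tensor to matrices, using weight vectors that are not orthogonal to the factors, and prove consistency from $n^{1+c}$ entries for any $c>0$. Our initialization builds on this collapsing idea.

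Exact optimality of BP is known for several models with finitely many labels \cite{MNS,OOSY,CS,YP}. From \cite{MNS} we take the device of deleting a neighborhood before computing an initial estimate. Swapping values between two copies of a Gibbs measure is a classical tool; see \cite{CMR,vdBG}. Our benchmark is the permutation oracle of compound decision theory \cite{GR,LH}, which is usually studied for a vector of independently observed parameters.

\medskip
\noindent{\bf Organization.}
Section~\ref{sec:pre} defines the problem and the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:thm} derives them from four lemmas, which are proved in Section~\ref{sec:lem}. Section~\ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Tensor Completion Problem}

Let $V_1,\dots,V_k$ be disjoint sets of $n$ indices each, one for each \emph{mode}. The unknown is a deterministic tensor $M$ with entries $M_e\in[-1,1]$ for $e\in V_1\times\cdots\times V_k$. Each entry is sampled independently with probability $d/n^{k-1}$. For each sampled entry we see its position and an independent observation $Y_e\sim q(\cdot\mid M_e)$.

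The channel $q(y\mid\mu)$, $\mu\in[-1,1]$, is a known positive density with respect to a fixed measure on $\R$. It is twice continuously differentiable in $\mu$. Put $L(y):=\sup_\mu(|\partial_\mu\log q|+|\partial_\mu^2\log q|)$. We assume that for some $\sigma>0$ and $\beta\ge1$, and for $Y\sim q(\cdot\mid\mu)$ with any $\mu$,
\begin{equation}\label{eq:noise}
\E Y=\mu,\qquad \|Y-\mu\|_{10}\le\sigma,\qquad \|L(Y)\|_{10}\le\Lambda:=\beta\sqrt{1+\sigma^2}/\sigma^2 .
\end{equation}
Here $\|\cdot\|_p$ is the $L^p$ norm. Gaussian noise of standard deviation $\sigma/2$ satisfies \eqref{eq:noise} with $\beta=13$, for every $\sigma$. Binary observations $Y\in\{\pm b\}$ with mean $\mu$ and $b\ge2$ satisfy it with $\sigma=b+1$ and $\beta=6$.

On $\R^{V_a}$ and on tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are defined by averages rather than sums. We write $M(f_1,\dots,f_k):=\langle M,f_1\otimes\cdots\otimes f_k\rangle$. To \emph{contract} $M$ with $f\in\R^{V_a}$ is to average it against $f$ along mode $a$, and the result is denoted by $M[f]$. Let $S_a\subseteq\R^{V_a}$ be the span of the fibers of $M$ along mode $a$.

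\begin{definition}
For $\gamma\in(0,1]$, $M$ is \emph{$\gamma$-conditioned} if $\|M[f]\|\ge\gamma\|f\|$ for all $a$ and all $f\in S_a$.
\end{definition}

Equivalently, every nonzero singular value of each $n\times n^{k-1}$ unfolding is at least $\gamma n^{k/2}$. Low rank and incoherence follow from this. Put $B:=\gamma^{-k}$, and let $|\cdot|$ denote the Euclidean norm.

\begin{property}\label{prop:lab}
Let $M$ be $\gamma$-conditioned and $r_a:=\dim S_a$. There are labels $x_i\in\R^{r_a}$, $i\in V_a$, and a multilinear form $\Phi$ with $M_{i_1\dots i_k}=\Phi(x_{i_1},\dots,x_{i_k})$, such that:
\begin{enumerate}
\item[(a)] $|x_i|\le1$, $r_a\le\gamma^{-2}$, and $|\Phi(u_1,\dots,u_k)|\le B\prod_a|u_a|$ for all $u_1,\dots,u_k$.
\item[(b)] Write $\Phi(u)=u_a\cdot\Phi_a(u_{-a})$, and let $\pi_a$ be the empirical law of the labels of mode $a$. For independent $X_b\sim\pi_b$, we have $\E[\Phi_a(X_{-a})\Phi_a(X_{-a})^\top]\succeq I$.
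\item[(c)] For $f\in S_1$ there are $g_b\in[-1,1]^{V_b}$ with $|M(f,g_2,\dots,g_k)|\ge\gamma^{2k-1}\|f\|$, and likewise in the other modes.
\end{enumerate}
\end{property}

\begin{proof}
Take an orthonormal basis $(\phi_j)$ of each $S_a$ and set $x_i:=\gamma(\phi_j(i))_j$. Expanding $M\in\bigotimes_aS_a$ defines $\Phi$, whose coefficient array has Euclidean norm $B\|M\|\le B$. For $f=\sum_jc_j\phi_j$ we have $\|M[f]\|^2=\gamma^2\E(c\cdot\Phi_a)^2$, which gives (b). Hence $|x_i|^2\le\E(x_i\cdot\Phi_a)^2\le1$, and averaging over $i$ gives $\gamma^2r_a\le1$.

For (c), $M[f]$ has at most $\gamma^{-2(k-1)}$ coefficients in the product basis. One of them is therefore at least $\gamma^k\|f\|$ in absolute value. Multiply the corresponding $k-1$ basis vectors by $\gamma$, which puts their entries in $[-1,1]$.
\end{proof}

Efficient estimation needs a further condition, which plays the role of the workers' bias in \cite{OOSY}. For $j\ge1$, a \emph{probe of level $j$} in mode $a$ is a vector obtained by contracting $M$ with vectors $g_b\in[-1,1]^{V_b}$, $b\ne a$. One of the $g_b$ may be arbitrary, and we call it free. Each of the others must be the all-ones vector $\one$ or a probe of lower level. All probes of mode $a$ lie in $S_a\cap[-1,1]^{V_a}$.

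\begin{definition}
$M$ is \emph{$(\gamma,\ell)$-accessible} if $\sup_w|\langle f,w\rangle|\ge\gamma\|f\|$ for all $a$ and all $f\in S_a$, where $w$ ranges over the probes of level $\ell$ in mode $a$.
\end{definition}

Such a tensor is $\gamma$-conditioned, by the Cauchy--Schwarz inequality. The definition resembles the staircase property of \cite{ABM}. Here are the main examples.
\begin{itemize}
\item Every $\gamma$-conditioned matrix is $(\gamma^3,1)$-accessible, by Property~\ref{prop:lab}(c).
\item Let $M=\sum_{j\le r}u_j^1\otimes\cdots\otimes u_j^k$. Suppose that the Gram matrix of the factors in each mode is at least $\lambda I$, and that $|\langle u^a_j,\one\rangle|\ge b$ for all $a,j$. Averaging out $k-2$ modes leaves a $\lambda b^{k-2}$-conditioned matrix with the same fiber spaces. So $M$ is $((\lambda b^{k-2})^3,1)$-accessible. For factors with entries in $[0,1]$, one can always take $b=\lambda$.
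\item For balanced sign vectors $x,y,z$, the tensor $\frac12(x\otimes\one\otimes\one+x\otimes y\otimes z)$ is accessible at level two, although $y$ and $z$ appear in none of its two-way averages.
\end{itemize}

\subsection{Optimal Estimator}

The risk of an estimator $\hat M$ is $R(\hat M,M):=\E\|\hat M-M\|^2$, the mean squared error per entry. Let $M^\tau$ be obtained by applying an independent uniform permutation to each mode. Our benchmark is
\[
R^*(M):=\inf_{\hat M}\ \E_\tau\,R(\hat M,M^\tau).
\]
The infimum is over all estimators, including those designed for this particular $M$. It is attained by a posterior mean, which is a sum over $(n!)^k$ permutations. No estimator that treats the indices symmetrically has risk below $R^*(M)$ at $M$.

\subsection{Belief Propagation}

Regard the sampled entries as edges of a hypergraph. Near a given index, this hypergraph resembles the following random tree. Each vertex has $\mathrm{Poisson}(d)$ child edges. Each child edge $e$ has a set $\partial e$ of $k-1$ children, one in each remaining mode. We cut the tree at depth $D$. Vertices at depth $D$ are \emph{leaves}, and all others are \emph{interior}.

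A \emph{model} $\omega=(p_1,\dots,p_k,F)$ specifies a finitely supported law $p_a$ of a pair (label, symbol) for each mode, and a function $F$ from $k$-tuples of labels to $[-1,1]$. It generates a \emph{forest} of $k$ independent trees, with roots $\rho_1,\dots,\rho_k$ in the $k$ modes. Each vertex $v$ of mode $a$ receives an independent pair $(X_v,\xi_v)\sim p_a$, and each edge receives $Y_e\sim q(\cdot\mid F(X_e))$. The data $A$ consist of the shape, the observations and the symbols of the leaves. The target is $T:=F(X_{\rho_1},\dots,X_{\rho_k})$.

BP starts from $\nu_v(x)\propto p_a(x,\xi_v)$ at the leaves. At an interior vertex it computes the probability vector
\[
\nu_v(x)\propto p_a(x)\prod_{e\text{ child of }v}\ \sum_{x_{\partial e}}q\big(Y_e\mid F(x,x_{\partial e})\big)\prod_{u\in\partial e}\nu_u(x_u),
\]
where $p_a(x)$ is the label marginal. It outputs $g_\omega(A):=\sum_xF(x)\prod_a\nu_{\rho_a}(x_a)$. By Bayes' rule, $g_\omega(A)=\E[T\mid A]$ under $\omega$. We write $\mathrm{mmse}_D(\omega):=\E(T-g_\omega(A))^2$.

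To use BP on the actual sample, we need symbols for the leaves and a model. Both are learned from the data.

\medskip
\noindent{\bf Symbols.}
We use a restricted form of the Frieze--Kannan decomposition \cite{FK}. Given a set $H$ of hidden indices, let $\tilde Y_e:=n^{k-1}Y_e/d$ if $e$ is sampled and avoids $H$, and $\tilde Y_e:=0$ otherwise. Put $\zeta:=3\sqrt{k(1+\sigma^2)/d}$. We maintain a partition $\mathcal P$ of each $V_a$ into cells, initially trivial, and a tensor $W$, initially zero. A \emph{test} is a tuple $f=(f_1,\dots,f_k)$ of sign vectors, all but at most two of which are constant on cells.

Alon and Naor \cite{AN} give a deterministic polynomial-time algorithm that maximizes a bilinear form over sign vectors to within an absolute factor $c_0\in(0,1]$. By enumerating the cell-constant vectors, we can thus find a test for which $(\tilde Y-W)(f)$ is at least $c_0$ times its maximum over tests. If this value is below $2\zeta$, we stop. Otherwise we add $\zeta f_1\otimes\cdots\otimes f_k$ to $W$, split the cells according to the signs of the $f_a$, and repeat. We allow at most $\lfloor\zeta^{-2}\rfloor+1$ rounds. The symbol of an index is the number of its final cell, so the alphabet of symbols does not grow with $n$.

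\medskip
\noindent{\bf Candidate models.}
Fix a resolution $\eta>0$. Divide the unit ball of $\R^{\lfloor\gamma^{-2}\rfloor}$ into $Q$ sets of diameter at most $\eta$, called \emph{types}. The finite set $\Omega$ consists of the following models with labels in $\{1,\dots,Q\}$. The function $F$ is any table with values in $\eta\mathbb Z\cap[-1,1]$. Each $p_a$ belongs to a fixed $\eta$-net, in total variation, of strictly positive laws.

\medskip
\noindent{\bf The estimator $\hat M^{\sf BP}$.}
Its parameters are $D$, $\eta$ and an integer $N$. Each entry $e^0$ is estimated as follows.
\begin{enumerate}
\item Remove $N$ uniformly chosen entries $e^1,\dots,e^N$ from the sample.
\item Explore the remaining hypergraph to depth $D$ from all indices of $e^0,\dots,e^N$. Output $0$ if step 1 was impossible, if the explored edges do not form $k(N+1)$ disjoint trees, or if more than $\sqrt n$ vertices are found.
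\item In each mode, add uniformly chosen unexplored indices to the interior vertices, to form a set $H_a$ of size $\lceil\sqrt n\rceil$. Compute symbols with $H=\bigcup_aH_a$ hidden. This gives forest data $A^0,\dots,A^N$.
\item Choose $\omega\in\Omega$ minimizing $\sum_{j=1}^N(Y_{e^j}-g_\omega(A^j))^2$, and output $g_\omega(A^0)$.
\end{enumerate}
For fixed parameters, the running time is polynomial in $n$. We count arithmetic operations and evaluations of $q$ at unit cost.

\section{Performance Guarantees of BP}\label{sec:main}

\subsection{Instance Optimality for Accessible Tensors}

\begin{theorem}\label{thm:opt}
For $k\ge2$, $\ell\ge1$, $\gamma\in(0,1]$ and $\beta\ge1$, there is a constant $C=C(k,\ell,\gamma,\beta)$ with the following property. Fix a channel satisfying \eqref{eq:noise} and a degree $d\ge C(1+\sigma^2)$. For every $\epsilon>0$ there are $D,\eta,N$, independent of $n$ and $M$, such that
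\[
\limsup_{n\to\infty}\ \sup_{M\ (\gamma,\ell)\text{-accessible}}\Big[R(\hat M^{\sf BP},M)-R^*(M)\Big]\le\epsilon .
\]
\end{theorem}

Consider any permutation-invariant set of $(\gamma,\ell)$-accessible tensors. Its minimax risk is at least $\sup_MR^*(M)$, and the Bayes risk of any permutation-invariant prior on it is at least $\E R^*(M)$. So the same estimator comes within $\epsilon+o(1)$ of all these quantities.

The constant $C$ depends on neither $\epsilon$ nor $\sigma$. For fixed $k$ and $\ell$, the proof makes it polynomial in $\beta$ and $1/\gamma$. No density or separation assumption is placed on the labels.

Some condition like accessibility appears unavoidable for $k\ge3$. Completing $x\otimes y\otimes z$ from binary observations, for balanced sign vectors, is the noisy 3-XOR problem. It is believed to be hard with $O(n)$ samples; see \cite{BM}.

\subsection{The Optimal Risk for All Conditioned Tensors}

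We call $\omega$ a \emph{model of $M$} if $F=\Phi$ and the label marginals are the $\pi_a$. Let $R_t(M)$ be $\mathrm{mmse}_t$ for the model of $M$ with $\xi=X$. This is the risk of the \emph{oracle} that knows the true labels at depth $t$.

\begin{theorem}\label{thm:risk}
There are constants $C'=C'(k,\gamma,\beta)$ and $K=K(k,\gamma)$ such that the following holds under \eqref{eq:noise} when $d\ge C'(1+\sigma^2)$. For every $\gamma$-conditioned $M$, the sequence $R_t(M)$, $t\ge1$, increases to a limit $R_\infty(M)$, with
\[
R_\infty(M)-R_t(M)\le2k^2B^2\,2^{-t},\qquad R_\infty(M)\le K\big(\sigma^2/d+e^{-d/K}\big).
\]
Moreover,
\[
\lim_{n\to\infty}\ \sup_{M\ \gamma\text{-conditioned}}|R^*(M)-R_\infty(M)|=0 .
\]
\end{theorem}

The optimal risk is thus given by the BP recursion on a tree, which converges geometrically. With probability $e^{-kd}$ no root has a child edge, so $R_\infty(M)$ is at least $e^{-kd}$ times the variance of a uniformly chosen entry. When this variance is bounded below, Theorem~\ref{thm:opt} therefore also gives a risk ratio arbitrarily close to one.

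\section{Proofs of Theorems}\label{sec:thm}

Throughout, $M$ is $\gamma$-conditioned and $d\ge1$. Every $o(1)$ tends to zero as $n\to\infty$, uniformly in $M$, with the other parameters fixed.

\subsection{Proof of Theorem~\ref{thm:opt}}

We place $R^*$ between the risks of the oracle and of BP. Unlike in \cite{OOSY}, the lower bound is not immediate. Under a random permutation, the labels outside a neighborhood reveal which labels lie inside it.

\begin{lemma}\label{lem:low}
For every $t\ge1$, we have $R^*(M)\ge R_t(M)-o(1)$.
\end{lemma}

Put $\kappa:=1/(4kB)$. A model of $M$ is \emph{informative} if $\E|X-\E[X\mid\xi]|^2\le\kappa^2$ in every mode. The central step is that such coarse information is eventually as good as the oracle's.

\begin{lemma}\label{lem:decay}
There are $C_1=C_1(k,\gamma,\beta)$ and $h_0=h_0(\sigma)$ such that, if $d\ge C_1(1+\sigma^2)$, every informative model $\omega$ of $M$ satisfies
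\[
\mathrm{mmse}_D(\omega)\le R_t(M)+2k^2B^2\,2^{-t}\qquad\text{for all }t\ge1,\ D\ge t+h_0 .
\]
\end{lemma}

A partition $\mathcal P$ defines a model $\omega_{\mathcal P}$ of $M$, in which $p_a$ is the law of the label and the cell of a uniform index of $V_a$. The next two lemmas connect the algorithm to this model.

\begin{lemma}\label{lem:init}
Fix $H$ with at most $\lceil\sqrt n\rceil$ indices in each mode. There is $C_2=C_2(k,\ell,\gamma)$ such that, if $M$ is $(\gamma,\ell)$-accessible and $d\ge C_2(1+\sigma^2)$, then $\omega_{\mathcal P}$ is informative with probability $1-o(1)$. If all tuples of sign vectors are allowed as tests and searched exhaustively, the same holds for every $\gamma$-conditioned $M$, with $C_2=C_2(k,\gamma)$.
\end{lemma}

\begin{lemma}\label{lem:val}
For every $D\ge1$ and $\epsilon>0$ there are $\eta$ and $N$ such that
\[
R(\hat M^{\sf BP},M)\le\E\,\mathrm{mmse}_D(\omega_{\mathcal P})+\epsilon/2+o(1).
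\]
Here $\mathcal P$ is computed from a fresh sample, with independent uniform sets $H_a$ of size $\lceil\sqrt n\rceil$ hidden. This holds for either kind of test.
\end{lemma}

Take $C=\max(C_1,C_2)$. Choose $t$ with $2k^2B^22^{-t}\le\epsilon/2$, and set $D=t+h_0$. Since $\mathrm{mmse}_D\le1$, Lemmas~\ref{lem:decay}--\ref{lem:val} give
\begin{equation}\label{eq:up}
R(\hat M^{\sf BP},M)\le R_t(M)+\epsilon+o(1).
\end{equation}
Lemma~\ref{lem:low} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Given the labels at depth $t$, everything deeper is independent of the roots and of the observations above that depth. Hence $R_t\le R_{t+1}$. The model with $\xi=X$ is informative, so Lemma~\ref{lem:decay} bounds $R_\infty-R_t$. The bound on $R_\infty$ follows from Lemma~\ref{lem:ls} below and multilinearity, which give $R_D\le k^2B^2(2\theta\sigma+2\sqrt\delta)^2$ for $D\ge h_0$, with $\theta$ and $\delta$ as in \eqref{eq:par}.

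With exhaustive tests, \eqref{eq:up} holds for every $\gamma$-conditioned tensor. Since $R_t(M^\tau)=R_t(M)$, averaging over $\tau$ gives $R^*(M)\le R_\infty(M)+\epsilon+o(1)$. Lemma~\ref{lem:low} gives $R^*(M)\ge R_\infty(M)-2k^2B^22^{-t}-o(1)$. Both $\epsilon$ and $t$ are arbitrary. \qed

\section{Proofs of Lemmas}\label{sec:lem}

We use the standard Poisson approximation of breadth-first search. For a fixed number of uniform roots and a fixed depth, the shape of the explored hypergraph is within $o(1)$, in total variation, of independent Poisson trees. The exploration inspects only entries that contain an interior vertex.

\subsection{Proof of Lemma~\ref{lem:low}}

The idea is to hide many neighborhoods at once, so that their pooled labels say little about any one of them. Choose $N$ independent uniform entries of $M^\tau$, and explore to depth $t$ from their indices. Reveal the labels of all non-interior indices to the estimator. This determines the multiset $\mathcal U$ of interior labels in each mode. When the neighborhoods are disjoint trees, the posterior weights each arrangement of $\mathcal U$ by the likelihood of the explored edges.

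Now consider $N$ independent forests from the model of $M$ with $\xi=X$. Denote their data by $O=(O^1,\dots,O^N)$, their targets by $T^j$, and their multiset of interior labels again by $\mathcal U$. The posterior given $(O,\mathcal U)$ has exactly the form just described. The laws of the labelled and observed forests in the two experiments differ by $o(1)$, by the Poisson approximation and the comparison of sampling with and without replacement. Therefore
\begin{equation}\label{eq:gain}
R^*(M)\ge R_t(M)-\frac1N\sum_{j=1}^N\E\big(\E[T^j\mid O,\mathcal U]-\E[T^j\mid O]\big)^2-o(1).
\end{equation}

Fix $\eta>0$. In each mode, round every label to a fixed label of $M$ of the same type. Let $X=(X^1,\dots,X^N)$ collect the interior labels, and let $\bar X$ be its rounded version. Write $O=(\mathcal S,Y)$, where $\mathcal S$ consists of the shapes and the leaf labels. The $\bar X^j$ are independent given $O$, so
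\[
\sum_jI(\bar X^j;\mathcal U\mid O)\le I(\bar X;\mathcal U\mid O)\le I(\bar X;\mathcal U\mid\mathcal S)+I(Y;X\mid\bar X,\mathcal S).
\]

Let $K_t$ bound the expected number of vertices and edges in one forest. Given $\mathcal S$ and $\mathcal U$, the vector $\bar X$ is a uniform arrangement of the rounded multiset. So the first term is at most the conditional entropy of that multiset, which is at most $kQ\log(1+K_tN)$.

Rounding changes the mean of an observation by at most $kB\eta$. By \eqref{eq:noise}, the relative entropy between $q(\cdot\mid\mu)$ and $q(\cdot\mid\mu')$ is at most $\Lambda|\mu-\mu'|$. So the second term is at most $K_tN\Lambda kB\eta$.

The rounded target lies in $[-1,1]$, is a function of $\bar X^j$, and is within $kB\eta$ of $T^j$. By Pinsker's inequality, the average in \eqref{eq:gain} is thus at most
\[
\frac{4kQ\log(1+K_tN)}{N}+4K_t\Lambda kB\eta+2(kB\eta)^2 .
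\]
This bound does not depend on $M$. It becomes arbitrarily small if we first take $\eta$ small and then $N$ large. \qed

\subsection{Proof of Lemma~\ref{lem:decay}}

Define
\begin{equation}\label{eq:par}
\theta:=\frac{288kB^2}{\sqrt d},\qquad s:=2\theta\sigma,\qquad
\delta:=e^{-d/8}+\gamma^{-2}e^{-d/(64B^2)},\qquad \alpha:=\big(8k\,3^{8k}d\big)^{-1/2}.
\end{equation}
We choose $C_1$ so that $d\ge C_1(1+\sigma^2)$ implies
\begin{equation}\label{eq:cond}
2\theta(1+\sigma)+2\sqrt\delta\le\kappa,\qquad kB^2\Lambda s^2\le\alpha,\qquad\delta\le\alpha^5 .
\end{equation}
This is possible uniformly in $\sigma$. In particular, $\Lambda s^2=4\beta\theta^2\sqrt{1+\sigma^2}$ is of order $\sqrt{1+\sigma^2}/d$, while $\alpha$ is of order $1/\sqrt d$. Let $h_0\ge1$ be the least integer with $4^{1-h_0}\le\sigma/3$.

The \emph{height} of a vertex is $D$ minus its depth. Let $A_v$ be the data in the subtree of $v$, and put $m_v:=\E[X_v\mid A_v]$. The following lemma, proved in Section~\ref{sec:ls}, replaces the majority vote bound of \cite{OOSY}.

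\begin{lemma}\label{lem:ls}
Assume \eqref{eq:cond}, and consider an informative model of $M$. Each vertex $v$ can be declared good or bad, as a function of $A_v$, so that at every height $h\ge h_0$,
\[
\Pr[v\text{ is bad}]\le\delta,\qquad\big\||X_v-m_v|\,1_{\{v\text{ good}\}}\big\|_{10}\le s .
\]
\end{lemma}

Consider one tree, with root $\rho$ and data $A$. Let $m^*_\rho$ be the posterior mean of $X_\rho$ given $A$ and all labels at depth $t$. By the Markov property, this is the oracle's posterior mean. We will show that
\begin{equation}\label{eq:root}
\E|m^*_\rho-m_\rho|^2\le2\cdot2^{-t}.
\end{equation}
This suffices. Indeed, the $k$ trees are independent and $\Phi$ is multilinear, so
\[
\mathrm{mmse}_D(\omega)-R_t(M)=\E\big(\Phi(m^*_{\rho_1},\dots,m^*_{\rho_k})-\Phi(m_{\rho_1},\dots,m_{\rho_k})\big)^2\le kB^2\sum_a\E|m^*_{\rho_a}-m_{\rho_a}|^2 .
\]

\noindent{\bf Revealing the boundary.}
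Given the shape, list the edges whose children have depth $t$. Reveal the labels of their children one edge at a time. Let $\mathcal F_j$ be generated by $A$ and the labels revealed in the first $j$ steps. Put $G_j:=\E[X_\rho\mid\mathcal F_j]-\E[X_\rho\mid\mathcal F_{j-1}]$. Martingale increments are orthogonal, so
\begin{equation}\label{eq:mart}
\E|m^*_\rho-m_\rho|^2=\E\sum_j|G_j|^2 .
\end{equation}

\noindent{\bf Two posterior samples.}
Fix $j$ and condition on $\mathcal F_{j-1}$. Let $e_1,\dots,e_t$ be the path of edges from $\rho$ to the $j$th listed edge. Put $Z_0:=X_\rho$ and $Z_i:=X_{\partial e_i}$. After the other labels are summed out, the law of $Z$ is proportional to
\[
\prod_{i=0}^t\chi_i(Z_i)\prod_{i=1}^t\psi_i(Z_{i-1},Z_i),
\]
where $\chi_i\ge0$, and $\psi_i>0$ is the likelihood of $Y_{e_i}$. Also $G_j=G(Z_t)$ for a function $G$ of conditional mean zero. Let $Z'$ be a conditionally independent copy of $Z$, and define
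\[
U:=(Z_0-Z_0')\cdot\big(G(Z_t)-G(Z_t')\big),\qquad
J_i:=\frac12\log\frac{\psi_i(Z_{i-1},Z_i)\,\psi_i(Z'_{i-1},Z'_i)}{\psi_i(Z_{i-1},Z'_i)\,\psi_i(Z'_{i-1},Z_i)} .
\]
Then $\E[U\mid\mathcal F_{j-1}]=2\E[|G_j|^2\mid\mathcal F_{j-1}]$.

For $\varsigma\in\{\pm1\}^{t+1}$, exchange $Z_i$ and $Z_i'$ wherever $\varsigma_i=-1$. This multiplies $U$ by $\varsigma_0\varsigma_t$. As a function of $\varsigma$, the probability of the resulting pair is proportional to $\exp(\sum_iJ_i\varsigma_{i-1}\varsigma_i)$. Under these weights the products $\varsigma_{i-1}\varsigma_i$ are independent, with means $\tanh J_i$. Hence the conditional mean of $U$ on an orbit of the exchanges is $U\prod_i\tanh J_i$, a quantity that is constant on the orbit. It follows that
\[
\E[U\mid\mathcal F_{j-1}]=\E\Big[U\prod_i\tanh J_i\ \Big|\ \mathcal F_{j-1}\Big].
\]
Since $|Z_0-Z_0'|\le2$, we have $\E[U^2\mid\mathcal F_{j-1}]\le8\E[|G_j|^2\mid\mathcal F_{j-1}]$. The Cauchy--Schwarz inequality now gives
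\begin{equation}\label{eq:swap}
\E[|G_j|^2\mid\mathcal F_{j-1}]\le2\,\E\Big[\prod_{i=1}^t\tanh^2J_i\ \Big|\ \mathcal F_{j-1}\Big].
\end{equation}

\noindent{\bf Bounding one coupling.}
Let $v$ be the parent vertex of $e_i$, of mode $a$. Then $2J_i$ is a mixed second difference of $\log q(Y_{e_i}\mid x\cdot z)$, with $x\in\{X_v,X_v'\}$ and $z\in\{\Phi_a(Z_i),\Phi_a(Z_i')\}$. The four values of $x\cdot z$ are entries of $M$. So $x\cdot z$ stays in $[-1,1]$ when $x$ and $z$ range over the segments between these points. Integrating the mixed derivative over the two segments gives
\begin{equation}\label{eq:J}
2|J_i|\le B^2L(Y_{e_i})\,|X_v-X_v'|\sum_{u\in\partial e_i}|X_u-X_u'| .
\end{equation}

Let $\mathcal V$ be the set of vertices of $e_1,\dots,e_t$, so that $|\mathcal V|\le kt$. Deleting these edges leaves one tree hanging from each $u\in\mathcal V$. Compute the posterior mean $m_u^\circ$, and the status good or bad, from that tree alone. Set
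\[
w_u:=\begin{cases}1+|X_u-m_u^\circ|/s&\text{if $u$ is good},\\ \alpha^{-1/2}&\text{if $u$ is bad}.\end{cases}
\]
Define $w'_u$ in the same way with $X_u'$ in place of $X_u$, and put $L_i:=1+L(Y_{e_i})/\Lambda$. All these quantities are at least one. We claim that
\begin{equation}\label{eq:tanh}
|\tanh J_i|\le\alpha L_i\prod_{u\in e_i}w_uw_u' .
\end{equation}
If $e_i$ contains a bad vertex, the right side is at least one. Otherwise $|X_u-X_u'|\le s\,w_uw_u'$ for all $u\in e_i$, and the claim follows from \eqref{eq:J} and \eqref{eq:cond}.

\medskip
\noindent{\bf Summing over paths.}
The measure $\E\sum_j$, on trees with a marked path, has total mass $d^t(k-1)^{t-1}\le(kd)^t$. Normalize it to a probability measure, and condition on the modes along the path. A size-biased Poisson variable minus one is again Poisson. Hence the hanging trees, with their labels and data, are independent and follow the original model, at heights at least $D-t\ge h_0$. Given them, the $Y_{e_i}$ are independent outputs of the channel.

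In particular the $w_u$ are independent. By Lemma~\ref{lem:ls} and \eqref{eq:cond}, we have $\|w_u\|_{10}\le2+\alpha^{-1/2}\delta^{1/10}\le3$. Thus
\[
\Big\|\prod_{u\in\mathcal V}w_u^4\Big\|_{5/2}\le3^{4kt},\qquad\Big\|\prod_{i=1}^tL_i^2\Big\|_5\le4^t .
\]
The first bound also holds for the $w'_u$, because $(Z',A)$ has the same law as $(Z,A)$ given the shape and the path. Each vertex lies in at most two edges of the path. So \eqref{eq:tanh} and H\"older's inequality, with exponents $5,\frac52,\frac52$, give
\[
\E\sum_j\prod_{i=1}^t\tanh^2J_i\le(kd)^t\,\alpha^{2t}\,4^t\,3^{8kt}=2^{-t}.
\]
Together with \eqref{eq:mart} and \eqref{eq:swap}, this proves \eqref{eq:root}. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Let $\|\Xi\|_\square$ be the maximum of $\Xi(f_1,\dots,f_k)$ over all sign vectors. The tensor $\Xi:=\tilde Y-\E\tilde Y$ has independent centered entries, and $\sum_e\E\,\Xi_e^2\le n^{2k-1}(1+\sigma^2)/d$. Symmetrization and the maximal inequality for $2^{kn}$ Rademacher sums give
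\[
\E\|\Xi\|_\square\le2n^{-k}\sqrt{2kn\log2}\,\Big(\sum_e\E\,\Xi_e^2\Big)^{1/2}\le0.8\,\zeta .
\]
By the Efron--Stein inequality, $\mathrm{Var}\|\Xi\|_\square\le(1+\sigma^2)/(dn)$. Also $\|\E\tilde Y-M\|_\square\le k\lceil\sqrt n\rceil/n$. So $\|\tilde Y-M\|_\square\le\zeta$ with probability $1-o(1)$, and we work on this event.

Every update has $(M-W)(f)\ge\zeta$, and hence lowers $\|M-W\|^2$ by at least $\zeta^2$. Since $\|M\|\le1$, the procedure ends by finding a value below $2\zeta$. At that point
\begin{equation}\label{eq:stop}
|(M-W)(f)|\le\zeta':=3\zeta/c_0
\end{equation}
for every test $f$. By multilinearity, this extends to tests with entries in $[-1,1]$.

Write $\bar w$ for the vector obtained by averaging $w$ over each cell. Let $\Delta_j$ be the supremum of $\|w-\bar w\|_1$ over probes of level $j$ in all modes, and put $\Delta_0:=0$. Take such a probe $w$, say in mode $1$, formed from $g_2,\dots,g_k$. With $f:=\mathrm{sign}(w-\bar w)$,
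\[
\|w-\bar w\|_1=\langle f-\bar f,w\rangle=M(f-\bar f,g_2,\dots,g_k).
\]
Replacing each $g_b$ that is not free by $\bar g_b$ changes the right side by at most $2k\Delta_{j-1}$. The tensor $W$ is constant on cells in mode $1$, so $W[f-\bar f]=0$. Applying \eqref{eq:stop} with $(f-\bar f)/2$ in mode $1$ yields $\Delta_j\le2\zeta'+2k\Delta_{j-1}$. Hence $\Delta_\ell\le2\zeta'(2k)^\ell$.

By accessibility and the separation theorem, the closed symmetric convex hull of the probes of level $\ell$ contains the ball of radius $\gamma$ in $S_a$. Each coordinate $w=\gamma\phi_j$ of the labels lies in this ball and has entries in $[-1,1]$. So $\|w-\bar w\|^2\le2\|w-\bar w\|_1\le2\Delta_\ell$. Summing over coordinates,
\[
\E|X-\E[X\mid\xi]|^2\le4\gamma^{-2}(2k)^\ell\zeta' .
\]
This is at most $\kappa^2$ once $d/(1+\sigma^2)$ is large enough.

With exhaustive tests, \eqref{eq:stop} holds for all tuples. Then $\|w-\bar w\|_1\le2\zeta'$ for every contraction $w$ of $M$ with $k-1$ vectors bounded by one. By Property~\ref{prop:lab}(c), the hull of these contractions contains the ball of radius $\gamma^{2k-1}$. The same argument gives the bound $4\gamma^{-2k}\zeta'$. \qed

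\subsection{Proof of Lemma~\ref{lem:val}}

The risk is the expected squared error at a uniform entry $e^0$. We compare the algorithm with the following ideal experiment. First draw uniform sets $H_a$, sample the entries that avoid $H$, and compute $\mathcal P$. Then draw $N+1$ independent Poisson forests. Assign an independent uniform index in $H_a$ to each interior vertex of mode $a$, and one in $V_a\setminus H_a$ to each leaf. Finally, generate fresh observations on the forest edges and on the root entries $e^1,\dots,e^N$.

The two experiments differ by $o(1)$ in total variation. Indeed, subtracting $N$ changes the binomial law of the sample size by $o(1)$. So we may take $e^0,\dots,e^N$ to be independent uniform entries, independent of the remaining sample. The explored shapes are then approximately Poisson. By symmetry, $H$ is uniform given the shapes, and the interior vertices and the leaves are uniformly placed in $H$ and in its complement. Placing them with replacement costs $o(1)$. The exploration has inspected no entry that avoids $H$, so these entries keep their original law. None of these comparisons involves $M$, and observations on distinct entries have the same conditional law in both experiments.

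In the ideal experiment, condition on $(H,\mathcal P)$. The forests are now independent, with a common law $P'$. With probability $1-o(1)$, the frequencies of the $Q$ types in each $H_a$ are within $o(1)$ of those in $V_a$. We assume this from now on.

Choose $\omega\in\Omega$ so that $p_a$ is within $\eta$ of the empirical law of (type, symbol) on $V_a$, and $F$ is within $(kB+1)\eta$ of $M$ on every nonempty block of types. By \eqref{eq:noise}, the total variation distance between $q(\cdot\mid\mu)$ and $q(\cdot\mid\mu')$ is at most $\Lambda|\mu-\mu'|$. We can therefore couple the forest of $\omega$, vertex by vertex and edge by edge, with that of $P'$, and also with that of $\omega_{\mathcal P}$. In each coupling, with probability $1-O(\eta)-o(1)$, the data agree and the targets differ by $O(\eta)$. The implied constants depend on $k,B,\Lambda$ and the expected size of a forest, but not on $\eta$ or $M$.

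Every estimator with values in $[-1,1]$ thus has the same risk under the three laws, up to $O(\eta)+o(1)$. Since $g_\omega$ is optimal under $\omega$, its risk under $P'$ is at most $\mathrm{mmse}_D(\omega_{\mathcal P})+O(\eta)+o(1)$.

It remains to account for the selection in step 4. For any candidate $\omega'$, the losses $(Y_{e^j}-g_{\omega'}(A^j))^2$ are independent, and their variance is bounded in terms of $\sigma$. The channel is unbiased, so their mean is the $P'$-risk of $g_{\omega'}$ plus a constant that does not depend on $\omega'$. The expected largest deviation of the $|\Omega|$ empirical means is $O(\sqrt{|\Omega|/N})$. The selected candidate is independent of the forest at $e^0$, so its expected risk is at most
\[
\mathrm{mmse}_D(\omega_{\mathcal P})+O(\eta)+O\big(\sqrt{|\Omega|/N}\big)+o(1).
\]
Take $\eta$ small and then $N$ large. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}\label{sec:ls}

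Declare all leaves good. Let $v$ be an interior vertex of mode $a$. For each child edge $e$, put
\[
z_e:=\Phi_a\big((m_u)_{u\in\partial e}\big)=\E\big[\Phi_a(X_{\partial e})\mid(A_u)_{u\in\partial e}\big].
\]
Then $|z_e|\le B$ and $|\Phi_a(X_{\partial e})-z_e|\le B\sum_{u\in\partial e}|X_u-m_u|$. Call $e$ \emph{usable} if all its children are good. Declare $v$ good if
\[
\Gamma_v:=\sum_{e\text{ usable}}z_ez_e^\top\succeq\frac d{16}\,I .
\]

Let $s_h$ be the maximum over modes of $\||X_v-m_v|1_{\{v\text{ good}\}}\|_{10}$ at height $h$. We prove by induction that, at every height $h\ge0$,
\begin{equation}\label{eq:ind}
\Pr[v\text{ is bad}]\le\delta,\qquad s_h\le2\theta^h+\tfrac43\theta\sigma,\qquad\E|X_v-m_v|^2\le\kappa^2 .
\end{equation}
By \eqref{eq:cond} we have $\theta\le\frac14$. So \eqref{eq:ind} gives $s_h\le s$ for $h\ge h_0$, as required. At height zero, \eqref{eq:ind} holds because the model is informative. Assume it at height $h$, and let $v$ have height $h+1$.

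For a unit vector $c$, Property~\ref{prop:lab}(b) and the induction hypothesis give
\[
\big\|(c\cdot z_e)1_{\{e\text{ usable}\}}\big\|_2\ge1-kB\kappa-B\sqrt{k\delta}\ge\tfrac12 .
\]
Each child edge therefore contributes at least $I/4$ to $\Gamma_v$ in expectation. The number $N_v$ of child edges is below $d/2$ with probability at most $e^{-d/8}$. We now use the matrix Chernoff bound \cite{Tropp}. It says that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $B^2$, whose mean is at least $\lambda I$, fails to dominate $(\lambda/2)I$ with probability at most $re^{-\lambda/(8B^2)}$. Taking $\lambda=d/8$ proves the first part of \eqref{eq:ind}.

When $v$ is good, consider the least squares estimate $\hat X_v:=\Gamma_v^{-1}\sum_{e\text{ usable}}z_eY_e$. Its error is
\[
\hat X_v-X_v=\Gamma_v^{-1}\sum_e\varepsilon_e,\qquad\varepsilon_e:=z_e\,(Y_e-X_v\cdot z_e)\,1_{\{e\text{ usable}\}} .
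\]
Given $X_v$ and $N_v$, the $\varepsilon_e$ are independent. They are centered, because $\E[Y_e\mid X_v,(A_u)_{u\in\partial e}]=X_v\cdot z_e$. Their conditional $L^{10}$ norms are at most $B(\sigma+kBs_h)\le kB^2(\sigma+s_h)$.

For independent centered Euclidean vectors, symmetrization and the Kahane--Khintchine inequality give $\|\sum_e\varepsilon_e\|_{10}\le6(\sum_e\|\varepsilon_e\|_{10}^2)^{1/2}$. Also $\E N_v^5\le52d^5$, so $\|\sqrt{N_v}\|_{10}\le\frac32\sqrt d$. Hence
\[
\big\||\hat X_v-X_v|1_{\{v\text{ good}\}}\big\|_{10}\le\frac{16}d\cdot9\sqrt d\,kB^2(\sigma+s_h)=\frac\theta2(\sigma+s_h).
\]
Both $\hat X_v$ and the status of $v$ are functions of $A_v$. By Jensen's inequality, the same bound holds with $m_v$ in place of $X_v$. The triangle inequality gives $s_{h+1}\le\theta(\sigma+s_h)$, which proves the second part of \eqref{eq:ind}. Finally,
\[
\big(\E|X_v-m_v|^2\big)^{1/2}\le s_{h+1}+2\sqrt\delta\le2\theta(1+\sigma)+2\sqrt\delta\le\kappa .
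\]
This completes the induction. \qed

\section{Conclusion and Discussion}\label{sec:end}

Once the number of observations per index exceeds a constant, the optimal error of noisy low-rank completion equals that of an oracle on a tree. For well-conditioned matrices and accessible tensors, it is attained in polynomial time without any knowledge of the factors. For the remaining conditioned tensors, the only expensive step is finding the coarse partition.

The results have three limitations. First, they do not cover small $d$, and we have not optimized the dependence of $C$ on the rank and the conditioning. Second, the searches over tests and candidate models have very large constants, so the estimator establishes tractability rather than a practical method. It would be useful to prove the same guarantee for a single run of BP with an empirical Bayes update. Third, we have not shown that accessibility is necessary. Characterizing the tensors that can be completed efficiently from $O(n)$ noisy entries remains open.

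\end{document}
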